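# The Futility of Bias-Free Search on Almost Every Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search algorithm without bias matches uniform random sampling when its performance is averaged over information resources. It may still do well on some resources and badly on others. We show when this cannot happen. Call an algorithm bias-free to order $r$ if it favors no set of at most $r$ points. For every $\varepsilon>0$ there is a constant $r$ such that any such algorithm making $N^{1-\varepsilon}$ adaptive queries in a space of size $N$ behaves like uniform sampling on almost every individual resource, for all targets at once. The resource may have any independent values. Earlier arguments stop at $\sqrt N$ queries. We also show that order $r$ is insufficient beyond $N^{r/(r+1)+o(1)}$ queries, and that this exponent is exact for one-pass algorithms. As a consequence of our method, every nonconstant monotone affine-invariant property over a fixed finite field has randomized query complexity $N^{1-o(1)}$, where the general bound for transitive symmetry gives $N^{2/3}$.

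## 1 Introduction

Suppose an orchard employs an inspector who has time to examine one tree in a hundred. She starts wherever she likes and lets each tree suggest the next. Her records show that, over many seasons, all trees are examined equally often. It is tempting to conclude that she is no different from an inspector who draws lots. But in any one season the clues might lead her to the same corner, no matter where she starts. She would then be excellent in the years when the blight is in that corner and useless in the others. What else should we check in her records to rule this out?

The same question arises for search algorithms. Montañez et al. [10] proved that a bias-free algorithm succeeds exactly as often as uniform sampling, on average over information resources. A user, however, has one dataset or one fitness function. About individual resources, their results say only what Markov's inequality says: the algorithm could be twice as good as chance on half of them.

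We show that it is enough to check the records for small groups of points. If an algorithm has no bias toward any set of at most $r$ points, then on almost every resource it queries every point with almost the same probability. A constant $r$ suffices even when the algorithm makes $N^{0.99}$ queries, each depending arbitrarily on all previous answers. Thus a search that is steered by its data must carry a bias toward some set of constant size, or else make nearly linearly many queries.

## 2 Related Work

The No Free Lunch theorems of Wolpert and Macready [14] equate the average performance of non-repeating algorithms. Montañez [9] bounded the proportion of problems favorable to a given algorithm, and Montañez et al. [10] expressed such bounds in terms of bias. These results use only the mean of the algorithm's sampling distribution. We control that distribution on each typical resource.

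The closest earlier work is by Benjamini, Schramm and Wilson [1], who studied algorithms that read each input bit with probability at most $\delta$. They showed that two runs on a common input are within $N\delta^2$ of being independent, which is informative for fewer than $\sqrt N$ queries. Using coalescing walks, they also showed that $\sqrt N$ cannot be improved, even under a transitive symmetry. This is the case $r=1$ of our question, and our construction for general $r$ adapts their use of coalescence. Galicza and Pete [5] showed that a sparse set of queries reveals little about any function when the set is chosen independently of the input. The difficulty in our setting comes entirely from adaptivity.

Absence of bias can also be expressed by symmetry, as in the unbiased operators of Lehre and Witt [8]. O'Donnell, Saks, Schramm and Servedio [11] proved that nonconstant monotone transitive functions need $\Omega(N^{2/3})$ randomized queries. For graph properties, the Yao–Karp conjecture predicts $\Omega(N)$, and Sun and Wang [13] recently reached $\Omega(N^{3/4})$. Our results do not cover graphs. They prove the analogous statement for finite affine and projective geometries, up to a factor $N^{o(1)}$. For these geometries we know of no earlier general bounds beyond those of [1,11].

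Our proof borrows three tools. Lemma 1 iterates a self-normalized martingale inequality [2,3]. Lemma 2 extends the top-degree orthogonality argument of Schramm and Steif [12]. Lemma 3 is a weak level inequality for global functions, in the spirit of Keevash, Lifshitz, Long and Minzer [7], and rests on a moment bound for $U$-statistics (compare [6]). We prove all three in the form we need. The main new step is Lemma 4, which shows that the absence of bias survives as the resource is revealed.

## 3 The Search Framework

### 3.1 The Search Problem

Following [9,10], a search problem consists of a finite space $\Omega$, a target $t\subseteq\Omega$, and an information resource $F\sim\mathcal D$. We write $N=|\Omega|$ and $p=|t|/N$. The resource assigns a value $F_x$ to each point $x$, and $F_t$ denotes its values on $t$.

Throughout, the values $F_x$ are independent. They lie in finite sets of arbitrary size and need not be identically distributed. The uniform distribution on all functions, used in No Free Lunch theorems, is one example.

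### 3.2 The Search Algorithm

An algorithm queries $T$ distinct points and learns their values. It chooses each point from its private randomness and all earlier answers, with no limit on memory or computation. We write $Q$ for the set of queried points and put
$$\delta=T/N .$$
A *run* consists of the private randomness, the queries and the answers. An algorithm is *one-pass* if its queries always increase in some fixed linear order of $\Omega$.

### 3.3 Measuring Performance

The expected per-query probability of success and the bias of [10] are
$$q(t,F)=\frac1T\sum_{x\in t}\Pr(x\in Q\mid F),\qquad \operatorname{Bias}(\mathcal D,t)=\mathbb E\,q(t,F)-p .$$
When the bias is zero, the famine bound of [10] reads $\Pr(q(t,F)\ge q_{\min})\le p/q_{\min}$.

To cover other measures, we call any $[0,1]$-valued function $f$ of the run a *statistic*. Examples include the algorithm's final decision and the best value it has seen, suitably scaled. Its performance on the resource $F$ is $\mathbb E[f\mid F]$.

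## 4 Main Results

This section states and interprets our results. All proofs are in the Appendix.

**Definition 1 (Bias-free to order $r$).** An algorithm is *bias-free to order $r$* if, for every set $t$ of at most $r$ points and all values of $F_t$,
$$\Pr(t\subseteq Q\mid F_t)\le\delta^{|t|}.$$

Whether $x$ is queried does not depend on $F_x$, and the probabilities $\Pr(x\in Q)$ sum to $T$. Order one is therefore exactly the condition that $\operatorname{Bias}(\mathcal D,t)=0$ for every target. Uniform sampling is bias-free to every order. Like the original notion, Definition 1 is a condition on averages, since all but at most $r$ values of the resource are averaged out.

**Theorem 1 (Futility on Almost Every Resource).** *For all $\varepsilon,\gamma,D>0$ there is an integer $r$ with the following property. Let $N\ge r$ and $T\le N^{1-\varepsilon}$, let the algorithm be bias-free to order $r$, and let $f$ be a statistic. Then, with probability at least $1-N^{-D}$ over $F$,*
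$$|q(t,F)-p|\le N^{\gamma}\sqrt\delta\;p\quad\text{for every target }t\subseteq\Omega,$$
*and*
$$\big|\mathbb E[f\mid F]-\mathbb Ef\big|\le N^{\gamma}\sqrt\delta .$$

The first bound holds for all targets simultaneously, so the target may depend on the resource. For instance, it may be the set of global optima.

The second bound is optimal apart from the factor $N^\gamma$. If we sample fair bits uniformly and let $f$ be their majority, then $\mathbb E[f\mid F]$ already fluctuates by order $\sqrt\delta$.

**Corollary 1 (Famine of Slightly Favorable Resources).** *For all $\varepsilon,D>0$ there is an $r$ such that, if $N\ge r$, $T\le N^{1-\varepsilon}$ and the algorithm is bias-free to order $r$, then*
$$\Pr\big(q(t,F)\ge(1+N^{-\varepsilon/3})\,p\ \text{ for some nonempty }t\big)\le N^{-D}.$$

At this threshold, Markov's inequality gives a bound close to one even for a single target. The next result shows that the additional hypothesis is needed.

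**Theorem 2 (Insufficiency of Any Fixed Order).** *Fix $r\ge1$. For infinitely many $N$ there is a one-pass algorithm, on a uniformly random resource, that is bias-free to order $r$, makes $T=O(N^{r/(r+1)}\log N)$ queries, and satisfies*
$$\Pr(q(t,F)\ge q_{\min})\ge(1-\delta)\frac{p}{q_{\min}}$$
*for a fixed one-point target $t$ and $q_{\min}=p/\delta$. Moreover, some statistic has $\operatorname{Var}\mathbb E[f\mid F]=\frac14-o(1)$.*

The famine bound of [10] is thus asymptotically attained at every fixed order, once enough queries are allowed. In particular, Theorem 1 requires $r\ge1/\varepsilon-1$ when $\gamma\le\varepsilon$ and $D\ge1$. For algorithms of the kind used in Theorem 2, the exponent is exact.

**Theorem 3 (Exact Threshold for One-Pass Search).** *Fix $r\ge1$. For every one-pass algorithm that is bias-free to order $r$, and every statistic $f$,*
$$\operatorname{Var}\mathbb E[f\mid F]\le N^{o(1)}\left(\frac TN+\frac{T^{r+1}}{N^r}\right).$$

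The thresholds for one-pass search are therefore $N^{1/2},N^{2/3},N^{3/4},\dots$, up to factors $N^{o(1)}$.

We next consider algorithms whose bias has been removed by symmetry.

**Definition 2 (Geometric symmetrization).** Fix a finite field. A *geometry* is an affine or projective space $\Omega$ over that field, with its group $G$ of invertible affine or projective linear maps. The *symmetrization* of an algorithm draws $g\in G$ uniformly and simulates the algorithm on $F\circ g$, querying $g(x)$ whenever the simulation asks for $x$.

A symmetrized algorithm need not satisfy Definition 1, because it can query whole lines or planes. Our proof tolerates such dependencies.

**Theorem 4 (Futility of Symmetric Search).** *Fix a finite field and $\varepsilon,\gamma,D>0$. Let $\Omega$ be a sufficiently large geometry, and let the values $F_x$ be identically distributed. Then both conclusions of Theorem 1 hold for the symmetrization of every algorithm with $T\le N^{1-\varepsilon}$.*

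**Corollary 2 (Cost of Invariant Questions).** *In this setting, let $\mathcal P$ be a $G$-invariant property of $F$ that holds with probability $\pi$. An algorithm making at most $N^{1-\varepsilon}$ queries decides $\mathcal P$ correctly with probability at most*
$$\max(\pi,1-\pi)+N^{-\varepsilon/2+o(1)}.$$
*Consequently, every nonconstant monotone $G$-invariant function $\{0,1\}^\Omega\to\{0,1\}$ has bounded-error randomized query complexity $N^{1-o(1)}$.*

Corollary 2 applies to all algorithms, biased or not. Its first part needs no monotonicity, and its second part is a worst-case lower bound.

## 5 Examples

### 5.1 Genetic Algorithms

Let $\Omega=\{0,1\}^n$, and let $F$ be a uniformly random fitness function with any finite range. Take any genetic algorithm and run it under a uniformly random invertible affine encoding of the genotypes, until it has evaluated $T\le2^{0.9n}$ distinct points.

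The bound of [10] allows this algorithm to be twice as good as chance on half of all fitness functions. Theorem 4 shows that, for large $n$ and all but a $2^{-100n}$ fraction of fitness functions, it evaluates every genotype with probability
$$\big(1\pm2^{-n/25}\big)\,T/2^n .$$
This includes the fittest genotype.

### 5.2 Binary Classification

Now let $\Omega=\{0,1\}^n$ be an instance space and $F$ a uniformly random labeling. An active learner wants to know whether the best parity classifier, possibly negated, is more accurate on $F$ than it is on a median labeling. This question is affine-invariant. By Corollary 2, requesting $2^{0.99n}$ labels adaptively gives the learner only an exponentially small advantage over its best guess made with no labels.

## 6 Conclusion

Zero bias determines how a search performs on average. We have shown that zero bias toward sets of constant size determines how it performs on almost every individual resource, for any budget $N^{1-\varepsilon}$. The same principle gives nearly linear query lower bounds under affine and projective symmetry.

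Our argument does not supply an explicit order $r$ in Theorem 1. Theorems 2 and 3 suggest that the threshold at order $r$ is $N^{r/(r+1)+o(1)}$ for all adaptive algorithms. For $r\ge2$ we have proved this only in the one-pass case.

## 7 Appendix: Proofs

We reveal the resource in stages, each shrinking the unrevealed part by a factor $\sqrt\delta$. A deviation created in one stage is witnessed by a function of degree about $\delta^{-1/2}$. Lemmas 1–3 show that the run correlates very little with such a witness, and Lemma 4 carries the resulting bounds to the next stage. A constant number of stages reveals everything.

**Runs.** In this appendix an algorithm may halt after any number of distinct queries $x_1,x_2,\dots$. Put $Q_s=\{x_1,\dots,x_s\}$, and let $\mathcal F_s$ be generated by the private randomness and the first $s$ answers. Then $x_{s+1}$ is $\mathcal F_s$-measurable. Given $\mathcal F_s$, the unqueried values have their original product law.

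**Orthogonal decomposition.** Every function of $F$ has a unique expansion $\varphi=\sum_S\varphi_S$, where $\varphi_S$ depends only on $F_S$ and has mean zero in each of those coordinates. The terms are orthogonal. We write $\varphi^{=i}$, $\varphi^{\le K}$ and $\varphi^{>K}$ for the parts with $|S|=i$, $|S|\le K$ and $|S|>K$. With $\mathbb E_x$ denoting averaging over $F_x$, put
$$L_t\varphi=\prod_{x\in t}(I-\mathbb E_x)\varphi=\sum_{S\supseteq t}\varphi_S .$$
Both $\varphi_t$ and $L_t\varphi$ are bounded by $2^{|t|}\|\varphi\|_\infty$. Also,
$$\mathbb E[\varphi_S\mid\text{run}]=\varphi_S\,\mathbf 1_{S\subseteq Q}.\tag{1}$$

**Asymptotic notation.** We consider sequences of instances with $N\to\infty$. As in [4], $X\prec Y$ means that for all fixed $\gamma,D>0$ we have $\Pr(X>N^\gamma Y)\le N^{-D}$ for large $N$. A statement about *bounded* sets holds uniformly over all sets of at most any fixed size. The symbol $N^{-\infty}$ may be replaced by $N^{-D}$ for any fixed $D$.

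By a union bound, polynomially many uniform relations $\prec$ may be added. If $X,Y\ge0$, $X\le N^{O(1)}$ and $X\prec Y$, then for any $\sigma$-algebra $\mathcal G$,
$$\mathbb E[X\mid\mathcal G]\prec\mathbb E[Y\mid\mathcal G]+N^{-\infty}.\tag{2}$$
This follows by applying Markov's inequality to the conditional probability of the exceptional event.

**Lemma 1 (Adaptive Square Function).** *Fix $i\ge1$. For each $i$-set $t$, let $\psi_t$ be a function of $F_t$ with mean zero in each coordinate and $|\psi_t|\le N^{O(1)}$. Put $G_t=\sum_{J\subseteq t}\mathbb E[\psi_t^2\mid F_J]$, so that $\mathbb EG_t=2^i\|\psi_t\|_2^2$. Then, uniformly over algorithms and product laws,*
$$\Big(\sum_{t\subseteq Q}\psi_t\Big)^2\prec\sum_{t\subseteq Q}G_t+N^{-\infty}.$$

*Proof.* Let $Z$ be the final value of a martingale started at zero, with increments $d_s$. Put $V=\sum_s(d_s^2+\mathbb E[d_s^2\mid\mathcal F_{s-1}])$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives $\mathbb Ee^{\lambda Z-\lambda^2V/2}\le1$ for all real $\lambda$. Averaging over a centered Gaussian $\lambda$ of variance $1/a$,
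$$\mathbb E\left[\sqrt{\frac a{a+V}}\,\exp\frac{Z^2}{2(a+V)}\right]\le1 .$$
Taking $a=N^{-D}$ shows that, if $V\le N^{O(1)}$, then
$$Z^2\prec V+N^{-\infty}.\tag{3}$$

For a set $u$ with $|u|\le i$, let $Q^u$ be the set of points queried before any point of $u$. For an assignment $y$ of values to $u$, define
$$Z(u,y)=\sum_{v\subseteq Q^u,\ |v|=i-|u|}\psi_{v\cup u}(F_v,y).$$
If $|u|<i$, this is the final value of a martingale stopped just before the first query in $u$. Its increment at a query $x$ is $Z(u\cup\{x\},(y,F_x))$. Neither this stopped martingale nor its $V$ depends on $F_u$.

Let $F'$ be an independent copy of $F$. By the last observation, (3) remains valid when $y$ is any of the $2^{|u|}$ assignments $(F_J,F'_{u\setminus J})$ with $J\subseteq u$. Let $\bar Z(u)$ be the sum of $Z(u,y)^2$ over these assignments, averaged over $F'$. The squared increments use $F_x$ and their conditional expectations use $F'_x$, so (2) and (3) give
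$$\bar Z(u)\prec\sum_{x\in Q\setminus u}\bar Z(u\cup\{x\})+N^{-\infty}.$$
Iterate $i$ times from $u=\emptyset$, and note that $\bar Z(t)=G_t$ when $|t|=i$. ∎

**Lemma 2 (Only the First Hits Matter).** *Let $\varphi=\varphi^{\le K}$, let $r\ge1$, and let $F'$ be an independent copy of $F$. Define*
$$X(\varphi)=\sum_{S:\,|S\cap Q|\ge r}\varphi_S(F),\qquad Y(\varphi)=\sum_{t\subseteq Q,\ |t|=r}(L_t\varphi)(F_t,F'_{\Omega\setminus t}).$$
*Then $\mathbb EX(\varphi)^2\le K\,\mathbb EY(\varphi)^2$.*

*Proof.* Let $\xi_s^k$ be the sum of $\varphi_S(F)$ over the sets with $|S|=k$, $x_s\in S$ and $|S\cap Q_s|=r$. Put $\xi_s=\sum_k\xi_s^k$, so that $X=\sum_s\xi_s$.

Let $s<s'$ and condition on $\mathcal F_{s'-1}$. Each term of $\xi_s^k$ has at most $k-r$ unqueried coordinates, and each term of $\xi_{s'}^k$ has exactly $k-r+1$. Hence $\xi_s^k$ and $\xi_{s'}^k$ are orthogonal. Conditioning on $\mathcal F_s$ shows likewise that $\xi_s^k$ and $\xi_s^{k'}$ are orthogonal for $k\ne k'$. By Cauchy–Schwarz over $k$,
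$$\mathbb EX^2\le K\sum_k\mathbb E\Big(\sum_s\xi_s^k\Big)^2=K\sum_s\mathbb E\xi_s^2 .$$

For fixed $F'$, the sum $Y$ is the final value of a martingale with increments
$$d_s=\sum_{x_s\in t\subseteq Q_s,\ |t|=r}\ \sum_{S\supseteq t}\varphi_S(F_t,F'_{S\setminus t}).$$
Given $\mathcal F_s$, average $d_s$ over the values of $F'$ on $Q_s$. Only the terms with $S\cap Q_s=t$ survive, and the result has the same conditional law as $\xi_s$. Jensen's inequality gives $\sum_s\mathbb E\xi_s^2\le\sum_s\mathbb Ed_s^2=\mathbb EY^2$. ∎

**Lemma 3 (Level Inequality).** *Let $0\le\varphi\le\Lambda$ and $0<B\le\Lambda$. Suppose that $\mathbb E[\varphi\mid F_U]\le B$ whenever $|U|\le j$. Then, for every even $m\ge2$,*
$$\|\varphi^{=j}\|_2\le C_{j,m}\,B\,(\Lambda/B)^{j/m}.$$

*Proof.* Put $g=\varphi^{=j}$. For $|I|\le j$ and an assignment $y$ on $I$, let
$$s(I,y)^2=\sum_{J\supseteq I,\ |J|=j}\mathbb E[\varphi_J^2\mid F_I=y].$$
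We first show that
$$\|g\|_m\le C\max_{I,y}s(I,y).\tag{4}$$
Expand $\mathbb Eg^m$ as a sum over $J_1,\dots,J_m$. A term vanishes if some coordinate lies in exactly one $J_a$. Group the remaining terms by which factors share which coordinates. There are boundedly many groups.

Regard $|\varphi_J(y)|$ as one symmetric kernel in $j$ variables. Each variable is a pair (point, value), and the kernel is zero when a point repeats. Integrate a variable by summing over its point and averaging over its value. Each group is then bounded by an integral of $m$ copies of this kernel in which every variable occurs at least twice.

Apply Hölder's inequality to one variable at a time, in increasing order of multiplicity, with the multiplicity as exponent. This bounds the integral by a product of $m$ iterated norms of the kernel, each with exponents $2\le p_1\le\dots\le p_j$, innermost first. By Hölder's inequality, such norms are log-convex in $(1/p_1,\dots,1/p_j)$. That vector is a convex combination of the vectors $(\frac12,\dots,\frac12,0,\dots,0)$, and the norms corresponding to these are at most $\sqrt{j!}\max s(I,y)$. This proves (4).

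Now induct on $j$, the case $j=0$ being immediate. Put $w=(\Lambda/B)^{1/m}$. For $I\ne\emptyset$, the number $s(I,y)$ is the norm of the degree $j-|I|$ part of $(L_I\varphi)(y,\cdot)$. This function is a signed sum of $2^{|I|}$ functions that satisfy the hypothesis with $j-|I|$ in place of $j$. Thus $s(I,y)\le CBw^{j-1}$. Since $\|\varphi\|_{m/(m-1)}\le Bw$,
$$\|g\|_2^2=\mathbb E[g\varphi]\le Bw\,\|g\|_m\le CBw\max\big(\|g\|_2,\,Bw^{j-1}\big).$$
Hence $\|g\|_2\le CBw^j$. ∎

**Standing assumptions for Lemmas 4 and 5.** Let $N^{-1}\le\delta\le N^{-\varepsilon}$ for a fixed $\varepsilon>0$. Let $\Omega$ carry a matroid, with rank function $\operatorname{rk}$, in which every set of at most two points is independent. Assume that the span of a set of rank $j$ has at most $c_j$ points, where $c_j$ does not depend on $N$. Finally, assume that
$$\Pr(t\subseteq Q\mid F_t)\le N^{o(1)}\delta^{\operatorname{rk}t}\quad\text{for bounded }t.\tag{5}$$
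For Theorem 1, take $\operatorname{rk}t=|t|$ and $\operatorname{span}t=t$.

Give each point an independent uniform label in $[0,1]$, independent of the resource and the run. Let $R_\lambda$ be the set of points whose label exceeds $\lambda$. Let $\mathcal G(\lambda,W)$ be generated by $R_\lambda$ and the values of $F$ on $R_\lambda\cup W$. We write $H(\lambda)$ for the statement
$$\Pr\big(t\subseteq Q\mid\mathcal G(\lambda,W)\big)\prec\delta^{\operatorname{rk}t}\quad\text{for all bounded }t\subseteq W .$$

**Lemma 4 (One Stage of Revelation).** *Assume $H(\lambda)$ and put $\lambda'=\lambda\sqrt\delta$. Let $t_0$ be a bounded set, possibly empty, and put $\theta=\delta^{\operatorname{rk}t_0}$. Let $f$ be a function of the run with $|f|\le\mathbf 1_{t_0\subseteq Q}$. Let $\beta\in[-1,1]$ and $\kappa\in[\theta\sqrt\delta,1]$ be deterministic. If*
$$\big(\mathbb E[f\mid\mathcal G(\lambda,W)]-\beta\big)_+\prec\kappa$$
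*for all bounded $W\supseteq\operatorname{span}t_0$, then the same holds with $\lambda'$ in place of $\lambda$.*

*Proof.* All sets $W$ below are bounded and contain $\operatorname{span}t_0$. Fix an integer $M\ge2$ and write
$$\mathcal G_W=\mathcal G(\lambda,W),\qquad h_W=\big(\mathbb E[f\mid\mathcal G(\lambda',W)]-\beta\big)_+,\qquad a_W=\mathbb E[h_W^M\mid\mathcal G_W]^{1/M}.$$
By Markov's inequality, it suffices to prove $a_W\prec\kappa$ for every fixed $M$. Fix $\zeta>0$. We will show that, for deterministic $\alpha\ge\kappa$,
$$a_W\prec\alpha\ \text{ for all }W\quad\Longrightarrow\quad a_W\prec\alpha N^{-\zeta/M}+N^\zeta\kappa\ \text{ for all }W.\tag{6}$$
We may start from $\alpha=2$. Since $\kappa\ge N^{-O(1)}$, boundedly many applications of (6) give $a_W\prec N^\zeta\kappa$. As $\zeta$ is arbitrary, the lemma follows.

*The witness.* Fix $W$, write $a=a_W$, and work on the $\mathcal G_W$-measurable event $a\ge\alpha N^{-\zeta/M}$. Off this event there is nothing to prove. For the rest of the proof, all expectations, norms and orthogonal decompositions are conditional on $\mathcal G_W$. We view the algorithm as querying the remaining independent values, those on $\Omega^\circ=\Omega\setminus(R_\lambda\cup W)$.

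Let $\varphi$ be the average of $(h_W/a)^{M-1}$ over the choice of $R_{\lambda'}$. It is a function of the values on $\Omega^\circ$, and
$$0\le\varphi\le N^{O(1)},\qquad\mathbb E\varphi\le1,\qquad\mathbb E[(f-\beta)\varphi]=\frac{\mathbb Eh_W^M}{a^{M-1}}=a.\tag{7}$$

*The witness has low degree.* Put $K=\lceil\delta^{-1/2}\log^2N\rceil$. For a given $R_{\lambda'}$, the $S$-component of $(h_W/a)^{M-1}$ vanishes unless $S\subseteq R_{\lambda'}$. This inclusion has probability $(1-\sqrt\delta)^{|S|}$. Applying Cauchy–Schwarz to each component and summing,
$$\|\varphi^{>K}\|_2^2\le(1-\sqrt\delta)^KN^{O(1)}\le N^{-\infty}.\tag{8}$$

*Its first levels are small.* Let $U$ be bounded, and condition on $U\cap R_{\lambda'}=J$. By Jensen's inequality, $h_W^M$ is at most the average of $h_{W\cup U}^M$ over the values on $U\setminus(W\cup J)$. The function $h_{W\cup U}$ does not depend on $J$. Therefore, by (2) and the hypothesis of (6),
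$$\mathbb E[h_W^M\mid\mathcal G_{W\cup U}]\le\max_{J\subseteq U}\mathbb E[a_{W\cup U}^M\mid\mathcal G_{W\cup J}]\prec\alpha^M .$$
Since $z^{M-1}\le1+z^M$ for $z\ge0$, this gives $\mathbb E[\varphi\mid F_U]\prec N^\zeta$.

Fix $i$ and $\gamma>0$. Set $\varphi$ to zero wherever $\mathbb E[\varphi\mid F_U]>N^{\zeta+\gamma}$ for some $|U|\le i$. The change has $L^2$ norm $\prec N^{-\infty}$, and the new function satisfies the hypothesis of Lemma 3 with $j=i$ and $B=N^{\zeta+\gamma}$. Taking $m$ large and $\gamma$ small, we conclude for the original $\varphi$ that
$$\|\varphi^{=i}\|_2\prec N^\zeta\quad\text{for every fixed }i.\tag{9}$$

*Splitting the correlation.* Let $r$ be a large constant, chosen below. By (1) and (7),
$$a=(\mathbb Ef-\beta)\,\mathbb E\varphi+\sum_{i=1}^{r-1}\mathbb E\Big[f\sum_{t\subseteq Q,\ |t|=i}\varphi_t\Big]+\mathbb E\big[fX(\varphi^{\le K})\big]+\mathbb E[f\varphi^{>K}].\tag{10}$$
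The first term is at most $(\mathbb Ef-\beta)_+\prec\kappa$. The last is negligible by (8).

Consider a term with $1\le i<r$. Every nonempty $t\subseteq\Omega^\circ$ lies outside $\operatorname{span}t_0$, so $H(\lambda)$ gives
$$\Pr(t_0\cup t\subseteq Q\mid\mathcal G_{W\cup t})\prec\theta\delta .$$
Apply Cauchy–Schwarz, then Lemma 1 with $\psi_t=\varphi_t$, and then (2) and (9):
$$\Big(\mathbb E\Big[f\sum_{t\subseteq Q,\ |t|=i}\varphi_t\Big]\Big)^2\prec\Pr(t_0\subseteq Q)\sum_{|t|=i}\mathbb E\big[G_t\mathbf 1_{t_0\cup t\subseteq Q}\big]+N^{-\infty}\prec\theta^2\delta N^{2\zeta}.$$
Each such term of (10) is therefore $\prec N^\zeta\kappa$ in absolute value.

It remains to bound $X(\varphi^{\le K})$. By (8) and the triangle inequality, $\|Y(\varphi^{>K})\|_2\le N^r\|\varphi^{>K}\|_2\le N^{-\infty}$. Apply Lemma 2, and then apply Lemma 1 to $Y(\varphi)$ with $F'$ fixed. Together with $H(\lambda)$ and (8), this gives
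$$\mathbb EX(\varphi^{\le K})^2\prec K\sum_{|t|=r}\delta^{\operatorname{rk}t}\|L_t\varphi\|_2^2+N^{-\infty}\prec K\sum_{|S|\le K}\|\varphi_S\|_2^2\sum_{t\subseteq S,\ |t|=r}\delta^{\operatorname{rk}t}+N^{-\infty}.$$
A subset of $S$ of rank $j$ is specified by a basis and a subset of its span, so there are $O(K^j)$ of them. The inner sum is thus $O((K\delta)^{j(r)})$, where $j(r)$ is the least rank of an $r$-set.

Now $K\delta\le N^{-\varepsilon/2+o(1)}$, and $j(r)\to\infty$ as $r\to\infty$, uniformly in $N$, because spans are bounded. The bound $\|\varphi\|_2\le N^{O(1)}$ does not involve $r$. So we can choose a constant $r$ for which $\mathbb EX(\varphi^{\le K})^2\prec\kappa^2$. Then (10) yields $a\prec N^\zeta\kappa$ on our event, which proves (6). ∎

**Lemma 5 (From the Average Resource to the Typical One).** *Under the standing assumptions, uniformly over points $x$ and statistics $f$,*
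$$\big|\Pr(x\in Q\mid F)-\Pr(x\in Q)\big|\prec\delta^{3/2},\qquad\big|\mathbb E[f\mid F]-\mathbb Ef\big|\prec\delta^{1/2}.$$

*Proof.* The event $Q\cap W=A$ does not depend on the values on $W\setminus A$. Summing (5) over the sets $A$ with $t\subseteq A\subseteq W$ proves $H(1)$.

Lemma 4 with $f=\mathbf 1_{t_0\subseteq Q}$, $\beta=0$ and $\kappa=\theta$ shows that $H(\lambda)$ implies $H(\lambda\sqrt\delta)$. Here sets $W$ that do not contain $\operatorname{span}t_0$ are handled by enlarging them and using (2). Thus $H(\delta^{j/2})$ holds for every fixed $j$.

Let $W$ be bounded. For a statistic $f$, the function $f\mathbf 1_{Q\cap W=\emptyset}$ does not depend on $F_W$. Hence $H(1)$ gives
$$|\mathbb E[f\mid F_W]-\mathbb Ef|\prec\delta .$$
For $x\in W$, the event that $x$ is the first queried point of $W$ does not depend on $F_W$ either. Any other way of querying $x$ involves a second point of $W$. Hence
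$$|\Pr(x\in Q\mid F_W)-\Pr(x\in Q)|\prec\delta^2 .$$

Apply Lemma 4 $j$ times to $\pm f$ with $t_0=\emptyset$, and to $\pm\mathbf 1_{x\in Q}$ with $t_0=\{x\}$. In each case take $\beta$ to be the unconditional mean and $\kappa=\theta\sqrt\delta$. This proves both claims with $\mathcal G(\delta^{j/2},t_0)$ in place of $F$. Finally, $R_{\delta^{j/2}}=\Omega$ except with probability at most $N^{1-j\varepsilon/2}$, and $j$ is arbitrary. ∎

**Proof of Theorem 1 (Futility on Almost Every Resource).** Suppose that the theorem fails for some $\varepsilon,\gamma,D$, and choose a counterexample for each $r$. Along this sequence $N\to\infty$, and (5) holds with $\operatorname{rk}t=|t|$. Also $\Pr(x\in Q)=\delta$ for every $x$.

By Lemma 5 and a union bound, every sufficiently late instance has the following property. With probability at least $1-N^{-D}$, the claimed bound for $f$ holds and
$$|\Pr(x\in Q\mid F)-\delta|\le N^\gamma\delta^{3/2}\quad\text{for all }x .$$
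Summing over $x\in t$ and dividing by $T$ gives the claimed bound for every target. This is a contradiction. ∎

**Proof of Corollary 1 (Famine of Slightly Favorable Resources).** Apply Theorem 1 with $\gamma=\varepsilon/7$. ∎

**Proof of Theorem 2 (Insufficiency of Any Fixed Order).** Let $\ell\ge r$ be prime, and put
$$T=r\big\lceil(r+2)\ell^r\ln\ell\big\rceil+1,\qquad\Omega=\{1,\dots,T\}\times\mathbb F_\ell .$$
Then $\delta=1/\ell$ and $T^{r+1}/N^r=T/\ell^r=O(\log N)$. Call $\{i\}\times\mathbb F_\ell$ layer $i$. Each value of $F$ is a uniformly random polynomial over $\mathbb F_\ell$ of degree less than $r$.

The algorithm privately draws such a polynomial $z_1$. At step $i$ it queries $x_i=(i,z_i(i))$ and sets $z_{i+1}=z_i+F_{x_i}$.

Let $|t|\le r$ and fix $F_t$. If two points of $t$ share a layer, then $t\not\subseteq Q$. Otherwise, divide the layers that meet $t$ into maximal intervals. At the start of each interval, the current polynomial is uniform and independent of the earlier query positions. Indeed, it is either $z_1$ or has just received a fresh uniform summand.

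Querying all $j$ points of $t$ in the interval prescribes the values of this polynomial at $j\le r$ distinct arguments, which has probability $\ell^{-j}$. Thus $\Pr(t\subseteq Q\mid F_t)=\delta^{|t|}$, and the algorithm is bias-free to order $r$.

Now compare two starting polynomials on the same resource. While the two runs query the same points, the difference of their polynomials is unchanged. When they query different points, the new difference is uniform. A nonzero difference has fewer than $r$ roots. So in each block of $r$ layers, runs that have not yet merged do so with conditional probability at least $\ell^{-r}$.

They therefore fail to merge before step $T$ with probability at most $\ell^{-r-2}$. Comparing all $\ell^r$ starts with a fixed one, we find that with probability at least $1-\ell^{-2}$ the last query is the same for every start.

Let $t$ consist of one point in the last layer. Then $q(t,F)=1/T=p/\delta$ with probability at least $\ell^{-1}-\ell^{-2}=(1-\delta)\delta$, as required. For the variance, let $f$ indicate that $x_T$ lies in a fixed set of $\lfloor\ell/2\rfloor$ points of the last layer. ∎

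**Proof of Theorem 3 (Exact Threshold for One-Pass Search).** Put $g=\mathbb E[f\mid F]$. For $1\le i\le r$, equation (1), Cauchy–Schwarz and Lemma 1 give
$$\|g^{=i}\|_2^4=\Big(\mathbb E\Big[f\sum_{t\subseteq Q,\ |t|=i}g_t\Big]\Big)^2\prec\delta^i\|g^{=i}\|_2^2+N^{-\infty}.$$
Hence $\|g^{=i}\|_2^2\prec\delta$.

For an $r$-set $t$ lying below a point $x$, let $\psi_t^x$ be the sum of $g_S$ over the sets $S$ whose first $r$ elements form $t$ and whose next element is $x$. This is an average of $L_{t\cup\{x\}}g$, so it is bounded by $2^{r+1}$. Put $Z_x=\sum_{t\subseteq Q}\psi_t^x$. By (1) and Cauchy–Schwarz,
$$\|g^{>r}\|_2^4=\Big(\mathbb E\Big[f\sum_{x\in Q}Z_x\Big]\Big)^2\le T\sum_{x\in\Omega}\mathbb EZ_x^2 .$$

Condition on the values at $x$ and above. Because the algorithm is one-pass, they do not affect its queries below $x$. Lemma 1 and Definition 1 therefore give
$$\mathbb EZ_x^2\prec\delta^r\sum_t\|\psi_t^x\|_2^2+N^{-\infty}.$$
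Since $\sum_{x,t}\|\psi_t^x\|_2^2=\|g^{>r}\|_2^2$, we obtain $\|g^{>r}\|_2^2\prec T\delta^r$. Adding the levels proves the theorem. ∎

**Proof of Theorem 4 (Futility of Symmetric Search).** Use the matroid of affine or projective dependence. Any two distinct points are independent, and spans of bounded sets are bounded because the field is fixed. The group $G$ is transitive on ordered independent tuples of each length. By symmetry, $\Pr(x\in Q)=\delta$. Once (5) is verified, Lemma 5 gives the conclusion as in the proof of Theorem 1.

Let $t$ be a bounded set of rank $j$, put $W=\operatorname{span}t$, and fix $F_W$. The simulated input $F\circ g$ can be generated by drawing $\Phi\sim\mathcal D$ independently of $g$ and overwriting its value at $g^{-1}w$ by $F_w$ for each $w\in W$. Fix $\Phi$ and the private randomness of the simulated algorithm, so that only $g$ is random.

If $t\subseteq Q$, the rank of $Q_s\cap W$ increases $j$ times. Say this happens at times $s_1<\dots<s_j$, through the points $w_1,\dots,w_j$. Before time $s_i$, the only overwritten values that the simulation reads come from $\operatorname{span}(w_1,\dots,w_{i-1})$. Thus $g^{-1}w_i$ is determined by $s_i$ and the restriction of $g^{-1}$ to that span.

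Given $g^{-1}w_1,\dots,g^{-1}w_{i-1}$, this restriction is a bijection between two known bounded sets, so it has $O(1)$ possibilities. Consequently, for each of the $O(1)$ choices of $(w_1,\dots,w_j)$, the tuple $(g^{-1}w_1,\dots,g^{-1}w_j)$ must lie in a fixed set of $O(T^j)$ tuples. It is uniform over the $(1-o(1))N^j$ independent tuples. Hence $\Pr(t\subseteq Q\mid F_W)=O(\delta^j)$, and averaging over the values on $W\setminus t$ gives (5). ∎

**Proof of Corollary 2 (Cost of Invariant Questions).** Pad the algorithm to exactly $T=\lfloor N^{1-\varepsilon}\rfloor$ distinct queries and symmetrize it. Its success probability is unchanged, because both $\mathcal P$ and $\mathcal D$ are invariant.

Let $f$ indicate acceptance and put $c=\mathbb Ef$. The success probability is at most
$$c\pi+(1-c)(1-\pi)+\mathbb E\big|\mathbb E[f\mid F]-c\big| .$$
By Theorem 4, the last term is at most $N^{-\varepsilon/2+o(1)}$, uniformly in the law of the values. This proves the first claim.

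For a nonconstant monotone function, continuity gives a Bernoulli parameter at which $\pi=\frac12$. No algorithm with $N^{1-\varepsilon}$ queries then succeeds with probability $\frac23$ once $N$ is large. Since $\varepsilon>0$ is arbitrary, the second claim follows. ∎
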